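# 随机列文伯格-马夸尔特算法在深度神经网络中的四次方根律

Claude

*Autonomous unpublished manuscript*

# A Fourth-Root Law for the Stochastic Levenberg–Marquardt Algorithm in Deep Neural Networks

[摘要]：随机列文伯格-马夸尔特（SLM）算法每步只更新 $d$ 个参数中随机抽取的 $s$ 个。对于深度 tanh 网络与解析目标函数，我们证明：不计 $\log(d/\varepsilon)$ 的幂次，带步长的 SLM 算法从随机初值出发，经过 $1+d^{1/4}/s$ 次迭代即可使残差降至 $\varepsilon$，且该迭代次数是最优的。

[关键词]：列文伯格-马夸尔特算法，随机参数子集，迭代复杂度，谱精度

[**ABSTRACT**]: The stochastic Levenberg–Marquardt (SLM) algorithm updates only $s$ randomly drawn parameters out of $d$ in each iteration. We determine the price of this restriction for tanh networks with any fixed number $L\ge2$ of hidden layers. The task is regression or collocation for a linear differential equation, with an analytic solution. Up to powers of $\log(d/\varepsilon)$, SLM with a step length reaches residual $\varepsilon$ from a random start in $1+d^{1/4}/s$ iterations, and no method that changes only the sampled parameters needs fewer. The width and the subset size need only exceed a power of $\log(d/\varepsilon)$. The bounds do not depend on the number of data points or on the conditioning of the Jacobian.

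[**Key words**]: Levenberg–Marquardt algorithm, random parameter subsets, iteration complexity, spectral accuracy

## 1. Introduction

Gauss–Newton and Levenberg–Marquardt (LM) methods can train physics-informed neural networks to very high accuracy [1], but each step needs a Jacobian column for every one of the $d$ parameters. Zhou [2] proposed the SLM algorithm, which uses a fresh random subset of the parameters at each step. The analysis there gives $\liminf_k\|g^k\|=0$ for the gradients, under a threshold on the subset size that can be close to $d$. In the experiments, subsets of about $2d/3$ parameters are as accurate as full LM. This leaves open how small the subset can be without losing that accuracy, and how many iterations a smaller subset costs.

Existing theory does not answer these questions. Random subspace Gauss–Newton methods have $O(\varepsilon^{-2})$ bounds for stationarity under embedding assumptions [3, 4]. Fast convergence to zero loss is known for shallow networks whose width is a power of $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of a kernel matrix [5, 6]. Collocation matrices of tanh features, however, are exponentially ill-conditioned [7]. Riedl, Sirignano and Spiliopoulos [8] need no spectral gap, but treat one hidden layer in the infinite-width limit, with rates for finitely many modes. Spectral accuracy is known for random feature models, where training is linear [7]. Training a tiny random fraction of the weights also works in fine-tuning, where it has been analysed for a linear model [9].

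In this paper we show that, for deep tanh networks and analytic targets, the optimal number of iterations with subsets of size $s$ is
$$1+d^{1/4}/s$$
up to powers of $\log(d/\varepsilon)$. This holds for every $s$ from polylogarithmic size up to $d$. Thus about $d^{1/4}$ parameters per step give a logarithmic iteration count. With smaller subsets, the entire run uses about $d^{1/4}$ Jacobian columns. The upper bound is attained by the algorithm of [2], with its acceptance test and damping update, after inserting a step length. The first layer is initialized at a polylogarithmic scale.

The main estimate says that the sampled Jacobian reproduces every bounded holomorphic function on a thin complex tube, up to an exponentially small error. The nonlinear remainder of a step is itself such a function. This is an approximate form of the invariance conditions that are assumed in the theory of ill-posed problems [10]; here it is proved. We also use Fourier representations by ridge functions [11, 12], analysis near initialization [13], and the control of curvature by maximum norms of backpropagated vectors [14].

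Section 2 describes the network and the loss, and Section 3 the algorithm. Section 4 proves the upper and lower bounds. Section 5 applies them to the three types of problem considered in [2], and Section 6 concludes.

## 2. Artificial Neural Network

### 2.1. fully connected neural networks

Let $\sigma=\tanh$. A network with input $x\in\mathbb R^n$ and $L\ge2$ hidden layers of width $m$ is given by
$$H_0=x,\qquad z_\ell=W_\ell H_{\ell-1}+b_\ell,\qquad H_\ell=\sigma(z_\ell),\qquad \varphi(x;\theta)=m^{-1/2}a^\top H_L. \tag{2.1}$$
The vector $\theta\in\mathbb R^d$ collects all $W_\ell$, $b_\ell$ and $a$. Hence $m^2\le d\le C(n,L)m^2$, and $d^{1/4}$ is comparable to $\sqrt m$.

Put $S_\ell=\operatorname{diag}\sigma'(z_\ell)$ and $U_{jj}=I$. For $1\le j<\ell\le L$ put
$$Q_{\ell j}=\frac{\partial z_\ell}{\partial H_j}=W_\ell U_{\ell-1,j},\qquad U_{\ell j}=\frac{\partial H_\ell}{\partial H_j}=S_\ell Q_{\ell j}.$$
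For $1\le j\le L$ let $G_j=m^{-1/2}U_{Lj}^\top a$. The gradient $\nabla\varphi$, always taken in $\theta$, has the blocks
$$\partial_{W_\ell}\varphi=S_\ell G_\ell H_{\ell-1}^\top,\qquad \partial_{b_\ell}\varphi=S_\ell G_\ell,\qquad \partial_a\varphi=m^{-1/2}H_L. \tag{2.2}$$

### 2.2. the least squares loss

Let $\Omega$ be compact. After rescaling we may suppose that $\Omega\subset\{\|x\|_1\le1/4\}$. We write $\|v\|_{C^q(\Omega)}$ for the largest modulus on $\Omega$ of a derivative of $v$ of order at most $q$. For a target $u$ we minimize
$$f(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r(\theta)=A\big(\varphi(\cdot;\theta)-u\big)\in\mathbb R^M, \tag{2.3}$$
where $A$ is linear. In regression, $Av$ lists normalized values of $v$. In collocation, it lists normalized boundary values and values of a differential operator applied to $v$. Only the data $Au$ enter the computation.

## 3. Methodology

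**Notations.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\odot$ is the entrywise product, and $\top$ involves no conjugation. Positive constants $C,c$ may change from line to line. They depend only on $n,L,q$ and on the constants $C_A,\gamma,\eta_1$ introduced below. The number $R$ is the scale of the first layer. We write $y\lesssim y'$ if $y\le R^Cy'$. For $\Lambda\ge R$, we write $y\lesssim_\Lambda y'$ if $y\le\Lambda^Cy'$.

### 3.1. Stochastic LM algorithm

For $\mathcal F\subset\{1,\dots,d\}$, let $J$ be the Jacobian of $r$ with the columns outside $\mathcal F$ replaced by zero. Put $g=J^\top r$. For a step length $\alpha$, the step, the model and the ratio are
$$h=-\alpha(J^\top J+\mu I)^{-1}g,\qquad \mathfrak m(h)=\tfrac12\|r+Jh\|^2+\tfrac\mu2\|h\|^2,\qquad \rho=\frac{f(\theta)-f(\theta+h)}{\mathfrak m(0)-\mathfrak m(h)}. \tag{3.1}$$
The step is supported on $\mathcal F$, so it requires a linear system of order $|\mathcal F|$.

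**Algorithm 1** Stochastic LM algorithm with a step length

```
Input: θ⁰, s, α, ε, μ⁰ = μ_min > 0, γ > 1, η₁ ∈ (0,1), η₂ > 0;  k = 0
while ‖r(θᵏ)‖ > ε do
    draw a subset Fₖ of size s, uniformly and independently of the past
    compute g, h, ρ from (3.1) with θᵏ, μᵏ, Fₖ
    if ‖g‖² ≥ η₂/μᵏ and ρ ≥ η₁ then
        θᵏ⁺¹ = θᵏ + h,   μᵏ⁺¹ = max{μᵏ/γ, μ_min}
    else
        θᵏ⁺¹ = θᵏ,       μᵏ⁺¹ = γ μᵏ
    end if
    k = k + 1
end while
```

For $\alpha=1$ this is Algorithm 2 of [2] with a fixed subset size. The safeguard $\|g\|^2\ge\eta_2/\mu$ is of the type used for probabilistic models [15]. It makes the damping grow as the residual falls. In our proof, this growth prevents the steps from trying to fit the exponentially small error in the main estimate.

### 3.2. a space of holomorphic functions

Let
$$\kappa=\frac{\pi}{2R}\Big(1-\frac1R\Big),\qquad T=\{x\in\mathbb C^n:\ \|\operatorname{Re}x\|_\infty\le1,\ \|\operatorname{Im}x\|_1\le\kappa\}.$$
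Let $X$ be the space of continuous functions on $T$ that are holomorphic in its interior, with the maximum norm. An element of $X$ is called *real* if it is real at real points. We extend $A$ complex-linearly. Cauchy's estimate gives $\|v\|_{C^q(\Omega)}\lesssim\|v\|_X$.

Since $|\cosh(y+it)|^2=\sinh^2y+\cos^2t$, we have
$$|\sigma|,\ |\sigma'|,\ |\sigma''|,\ |\sigma'''|\lesssim1\quad\text{on the strip } |\operatorname{Im}z|\le\pi/2-1/R. \tag{3.2}$$
If $(w,b)\in[-R,R]^{n+1}$ and $x\in T$, then $w^\top x+b$ lies in this strip, at distance at least $1/(2R)$ from its boundary.

## 4. Convergence Analysis

### 4.1. assumptions

**Assumption 4.1.** *The target $u$ is $C^q$ near $\Omega$. There is a probability measure $\nu$ on $\Omega$ such that, for all real $v$ that are $C^q$ near $\Omega$,*
$$\|v\|_{L^2(\nu)}\le\|Av\|\le C_A\|v\|_{C^q(\Omega)}.$$

For a mean-square loss, $\nu$ is the empirical measure of the data points or of the Dirichlet boundary points, and $C_A$ does not depend on $M$.

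**Assumption 4.2.** *The entries of $\theta^0$ are independent. Those of $W_1$ and $b_1$ are uniform on $[-R,R]$, and those of $a$ are $N(0,1)$. For $\ell\ge2$, the entries of $W_\ell$ are $N(0,1/m)$ and $b_\ell=0$.*

**Assumption 4.3.** *We have $e^{-R/32}\le\delta\le1/2$, and there is a real $u_R\in X$ with $\|u_R\|_X\le R^{n+1}$ and $\|u-u_R\|_{C^q(\Omega)}\le\delta$.*

Analytic targets allow $\delta$ to be exponentially small in $R$; see Corollary 4.1. Assumptions 4.1 and 4.2 are in force throughout. Except in Lemma 4.1 and Theorem 4.2, we also suppose that
$$R\ge C_*,\qquad \log m\le R^{1/4},\qquad \min\{m,s\}\ge R^{C_*}. \tag{4.1}$$
The constant $C_*$ is chosen last, and the constants $C,c$ do not depend on it.

### 4.2. the initial network

We first show that the initial residual is rarely small.

**Lemma 4.1.** *For $R\ge1$, $x\in\Omega$ and $t>0$,*
$$\mathbb P\big(|\varphi(x;\theta^0)-u(x)|\le t\big)\le C(t+1/m).$$

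*Proof.* The entries of $z_1(x)$ are independent, and each has modulus at least $1/2$ with probability at least $1/2$. By Chebyshev's inequality, $\|H_1\|^2\ge cm$ except with probability $C/m$. Given $\|H_{\ell-1}\|^2\ge cm$, the entries of $z_\ell$ are independent Gaussians of variance at least $c$, so the same kind of bound passes to $H_\ell$. Finally, given $\|H_L\|^2\ge cm$, the output is Gaussian with variance at least $c$. □

Let $Y_{\ell i}(x)\in\mathbb C^d$ be the gradient of $(z_\ell)_i$ at $\theta^0$ with respect to the parameters of layers $1,\dots,\ell-1$, with all other entries set to zero. At $\theta^0$ also define
$$B=S_2G_2,\qquad D=\sum_{i=1}^m B_i^2,\qquad \Gamma_{\ell jj'}=Q_{\ell j}^\top\operatorname{diag}\big(\sigma''(z_\ell)\odot G_\ell\big)Q_{\ell j'}.$$
Partition $[-R,R]^{n+1}$ into $N_0=\lceil R^{C_0}\rceil^{n+1}$ congruent cubes, called cells. The constant $C_0$ is fixed in the proof of Lemma 4.5. Let $m_{\mathcal I}$ be the number of first-layer neurons whose initial weights and bias lie in the cell $\mathcal I$.

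**Lemma 4.2.** *With probability at least $1-C/R$, the following hold at $\theta^0$ for all $x,x'\in T$.*

*(a) $\|a\|\le2\sqrt m$. For $\ell\ge2$, $\|W_\ell\|\le3$, the entries of $z_\ell$ belong to $X$, and $\|z_\ell(x)-z_\ell(\operatorname{Re}x)\|_\infty\le R^{-1/4}$.*

*(b) $|\varphi|\lesssim1$, and all entries of $Q_{\ell j}$, $G_j$, $Y_{\ell i}$ and $\nabla\varphi$ are $\lesssim m^{-1/2}$ in modulus.*

*(c) All entries of $\Gamma_{\ell jj'}$ are $\lesssim m^{-1}$ in modulus.*

*(d) $|Y_{\ell i}(x')^\top\nabla\varphi(x)|\lesssim\sqrt m$.*

*(e) $|D(x)|\ge c$.*

*(f) $m_{\mathcal I}\ge m/(2N_0)$ for every cell.*

*Proof.* For a standard Gaussian $m\times k$ matrix with $k\le m$, the singular values lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$ except with probability $2e^{-t^2/2}$ [16, Theorem II.13]. This gives the bounds on $a$ and $W_\ell$.

Once (a) holds for the layers on which a quantity depends, that quantity is $m^C$-Lipschitz in $x$ and $x'$. We may therefore work layer by layer on nets with $m^C\le e^{CR^{1/4}}$ points. A failure probability of $Ce^{-R^{1/3}}$ for each point and index is sufficient.

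(a) For one first-layer neuron put $y=w^\top\operatorname{Re}x+b$ and $t=w^\top\operatorname{Im}x$. Then
$$|\sigma(y+it)-\sigma(y)|^2=\frac{\sin^2t}{|\cosh(y+it)|^2\cosh^2y}\le\frac1{y^2+\cos^2t}\le R^2.$$
The average over $b$ is at most $\pi/(2R\cos t)$. The function $\operatorname{Im}x\mapsto\mathbb E\sec(w^\top\operatorname{Im}x)$ is convex, so it is largest at a vertex of the $\ell^1$ ball. There it equals $(R\kappa)^{-1}\int_0^{R\kappa}\sec t\,dt\le C\log R$. Hoeffding's inequality now gives, for $\ell=1$,
$$\|H_\ell(x)-H_\ell(\operatorname{Re}x)\|^2\le Cm\,R^{-1}\log R. \tag{4.2}$$

Suppose (4.2) holds for $\ell-1$. Conditionally on the lower layers, the entries of $z_\ell(x)-z_\ell(\operatorname{Re}x)$ are centred complex Gaussians of variance at most $CR^{-1}\log R$. Each exceeds $R^{-1/4}/2$ in modulus with probability at most $4e^{-c\sqrt R/\log R}$. This proves (a) for layer $\ell$. Since $\|W_\ell\|\le3$ and $\sigma$ is $C$-Lipschitz on $|\operatorname{Im}z|\le1$, (4.2) follows for $\ell$. In particular, $\|U_{\ell j}\|,\|Q_{\ell j}\|\le C$.

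(b) If a standard Gaussian vector $Z$ is independent of $y\in\mathbb C^m$, then $|Z^\top y|\le R\|y\|$ except with probability $4e^{-R^2/4}$. Apply this to a row of $\sqrt m\,W_\ell$ and a column of $U_{\ell-1,j}$, then to $a$ and a column of $U_{Lj}$, and then to $a$ and $H_L$. This bounds $Q_{\ell j}$, $G_j$ and $\varphi$. The other two bounds follow from the chain rule and (3.2).

(c) An entry has the form $m^{-1/2}a^\top U_{L\ell}y$, where $y$ is the entrywise product of $\sigma''(z_\ell)$, a column of $Q_{\ell j}$ and a column of $Q_{\ell j'}$. By (b), $\|y\|\lesssim m^{-1/2}$. The vector $U_{L\ell}y$ is independent of $a$, so the Gaussian bound applies.

(d) The quantity equals $m^{-1/2}a^\top\dot H_L$, where dots denote derivatives in the direction $Y_{\ell i}(x')$. The vector
$$\dot H_L=\sum_jU_{Lj}S_j(\dot W_jH_{j-1}+\dot b_j)$$
is independent of $a$. By (b), each bracket has entries $\lesssim\sqrt m$. Thus $\|\dot H_L\|\lesssim m$, and the Gaussian bound applies again.

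(e) First let $x$ be real. For $\ell\ge2$ we have $\|z_\ell\|\le3\sqrt m$, so all but $m/(4L)$ diagonal entries of $S_\ell$ are at least $c$. By the singular value bound, $W_\ell$ is bounded below by $c$ on a coordinate subspace of codimension at most $m/(4L)$. The matrix $U_{L2}S_2$ is a product of fewer than $2L$ such factors. It therefore has at least $m/2$ singular values above a constant.

Since $B=m^{-1/2}(U_{L2}S_2)^\top a$, it follows that $D(x)=\|B(x)\|^2\ge c$ except with probability $e^{-cm}$. For complex $x$, (a) gives $\|B(x)\|\le C$ and $\|B(x)-B(\operatorname{Re}x)\|\le CR^{-1/4}$, which proves (e).

(f) This is the Chernoff bound for each cell. □

In Lemmas 4.4–4.6 we fix an initialization with these properties.

### 4.3. representation by ridge functions

The width of $T$ was chosen so that the Fourier decay of functions in $X$ matches that of $\sigma'$.

**Lemma 4.3.** *There is a linear map $v\mapsto\mathcal M_v$ from $X$ to complex measures on $[-R,R]^{n+1}$ such that*
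$$\|\mathcal M_v\|_{TV}\lesssim\|v\|_X,\qquad \Big\|v-\int\sigma(w^\top x+b)\,d\mathcal M_v(w,b)\Big\|_{C^q(\Omega)}\lesssim e^{-R/32}\|v\|_X.$$

*Proof.* Let $\|v\|_X=1$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac34,\frac34]$. Put
$$\chi(t)=\sqrt{R/\pi}\int_{-1/2}^{1/2}e^{-R(t-t')^2}dt',\qquad \tilde v(x)=v(x)\prod_{l=1}^n\psi(x_l)\chi(x_l).$$
We have $|\chi(t)|\le2\chi(\operatorname{Re}t)$ for $|\operatorname{Im}t|\le2/R$, and $\chi(t)\le e^{-R/16}$ for real $|t|\ge3/4$. Also $|1-\chi|\le Ce^{-R/16}$ within complex distance $1/R$ of $[-\frac14,\frac14]$. Hence $\|v-\tilde v\|_{C^q(\Omega)}\lesssim e^{-R/16}$.

Expand $\tilde v=\sum_{\xi\in\pi\mathbb Z^n}c_\xi e^{i\xi^\top x}$ on $[-1,1]^n$. In the integral for $c_\xi$, choose $l$ with $|\xi_l|=\|\xi\|_\infty$, and move the segment $x_l\in[-\frac34,\frac34]$ to $\operatorname{Im}x_l=-\kappa\operatorname{sign}\xi_l$. The vertical sides and the remaining real part contribute at most $Ce^{-R/16}$. So
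$$|c_\xi|\le C\big(e^{-\kappa\|\xi\|_\infty}+e^{-R/16}\big).$$
Derivatives of $\tilde v$ of fixed order are $\lesssim1$, so also $|c_\xi|\lesssim\|\xi\|^{-2(q+n+1)}$. By the geometric mean of these two bounds, the terms with $\kappa\|\xi\|_\infty>R/16$ have total $C^q$ norm $\lesssim e^{-R/32}$.

The number of remaining frequencies is $\lesssim1$. Write each as $\xi=\omega w$, with $\|w\|_\infty=R$ and $0\le\omega\le R$. We have
$$\Phi(\omega):=\int_{\mathbb R}\sigma'(b)e^{-i\omega b}db=\frac{\pi\omega}{\sinh(\pi\omega/2)}\ge2e^{-\pi\omega/2},$$
and therefore $|c_\xi|/\Phi(\omega)\le Ce^{\pi\omega/(2R)}\le C$. Moreover,
$$\Phi(\omega)e^{i\xi^\top x}=\int_{\mathbb R}\sigma'(w^\top x+b)e^{-i\omega b}db.$$
On $\Omega$ we have $|w^\top x|\le R/4$. Inserting the factor $\psi(b/R)$ thus changes this integral by $\lesssim e^{-R}$ in $C^q(\Omega)$. Integration by parts then turns it into
$$-\int_{-R}^R\sigma(w^\top x+b)\,\partial_b\big[\psi(b/R)e^{-i\omega b}\big]\,db.$$
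This is integration against a measure on $\{w\}\times[-R,R]$ of total variation $\lesssim1$. Let $\mathcal M_v$ be the sum of these measures with coefficients $c_\xi/\Phi(\omega)$. □

### 4.4. stability of the network

With small subsets, the bound we can give on $\|\theta^k-\theta^0\|$ grows like a power of $m$. We therefore work in a region that is not a Euclidean ball.

A *line* is a single parameter, or a row or column of some $W_\ell$ with $\ell\ge2$. For $h\in\mathbb R^d$ put
$$\|h\|_{\rm line}=\max_{\text{lines}}\sum_{p\in\text{line}}|h_p|,\qquad N(h)=\max_{\ell,i}\max_{x\in T}|Y_{\ell i}(x)^\top h|.$$
For $\Lambda\ge R$ and $\tau>0$, define the convex set
$$\mathcal R=\big\{\theta^0+h:\ \|h\|_1\le\Lambda\sqrt m,\ \ \|h\|_{\rm line}\le\tau,\ \ N(h)\le\tau\big\}.$$

**Lemma 4.4.** *Let $\tau\le\Lambda^{-C}$ with $C$ large enough. For $\theta\in\mathcal R$ and $x\in T$, all preactivations lie in the strip (3.2), and*
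$$\|\nabla\varphi(x;\theta)\|_\infty\lesssim_\Lambda m^{-1/2},\qquad \|\nabla\varphi(x;\theta)-\nabla\varphi(x;\theta^0)\|\lesssim_\Lambda m^{1/4}. \tag{4.3}$$
*If also $\theta+h\in\mathcal R$, then*
$$\|\varphi(\cdot;\theta+h)-\varphi(\cdot;\theta)-\nabla\varphi(\cdot;\theta)^\top h\|_X\lesssim_\Lambda\tau\,m^{-1/2}\|h\|_1. \tag{4.4}$$

*Proof.* Plain symbols denote values at $\theta^0$, hats denote values at $\theta$, and $\Delta$ denotes the difference. Put $V=(\tau\sqrt m)^{1/2}$.

Consider the vectors $\Delta a$ and $\Delta b_\ell$, the vector of absolute row sums of $\Delta W_\ell$, and, for $\ell\ge2$, its vector of absolute column sums. Each such vector $y$ satisfies
$$\|y\|_\infty\le C\tau,\qquad \|y\|_1\le\Lambda\sqrt m,\qquad \|y\|\le(\|y\|_1\|y\|_\infty)^{1/2}\lesssim_\Lambda V. \tag{4.5}$$

*Forward pass.* We prove by induction on $\ell$ that
$$\|\Delta z_\ell\|\lesssim_\Lambda V,\qquad \|\Delta z_\ell\|_\infty\lesssim_\Lambda\tau. \tag{4.6}$$
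For small $\tau$, the second bound keeps $\hat z_\ell$ in the strip, so that $|\Delta H_\ell|\lesssim|\Delta z_\ell|$ entrywise.

Put $\zeta_j=\Delta W_j\hat H_{j-1}+\Delta b_j$ and $e_j=\Delta H_j-S_j\Delta z_j$. Then $\Delta z_\ell=W_\ell\Delta H_{\ell-1}+\zeta_\ell$, with $\Delta H_0=0$. Together with (4.5), this gives the first bound in (4.6). Iterating the identity yields
$$\Delta z_\ell=\zeta_\ell+\sum_{j<\ell}Q_{\ell j}(S_j\zeta_j+e_j). \tag{4.7}$$
Here $\|\zeta_\ell\|_\infty\lesssim\tau$. Split
$$S_j\zeta_j+e_j=S_j(\Delta W_jH_{j-1}+\Delta b_j)+\big[S_j\Delta W_j\Delta H_{j-1}+e_j\big].$$
The first parts together contribute exactly $Y_{\ell i}(x)^\top(\theta-\theta^0)$ to entry $i$ of (4.7), and this has modulus at most $\tau$. By Taylor's formula, (4.5) and Cauchy–Schwarz, the square bracket has $\ell^1$ norm $\lesssim_\Lambda V^2$. By Lemma 4.2(b), it contributes $\lesssim_\Lambda V^2/\sqrt m=\tau$. This proves (4.6), and also
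$$\|S_j\zeta_j+e_j\|_1\lesssim_\Lambda\sqrt m. \tag{4.8}$$

*Backward pass.* From $G_{\ell-1}=W_\ell^\top S_\ell G_\ell$ we obtain
$$\Delta G_j=U_{Lj}^\top\frac{\Delta a}{\sqrt m}+\sum_{\ell>j}\Big(U_{\ell-1,j}^\top\,\Delta W_\ell^\top\hat S_\ell\hat G_\ell+Q_{\ell j}^\top\,\Delta S_\ell\hat G_\ell\Big). \tag{4.9}$$
We prove by downward induction that
$$\|\Delta G_j\|\lesssim_\Lambda V/\sqrt m,\qquad \|\hat G_j\|_\infty\lesssim_\Lambda m^{-1/2}. \tag{4.10}$$
The first bound follows from (4.5), (4.6), the induction hypothesis and $\|U_{\ell j}\|,\|Q_{\ell j}\|\le C$.

For the second bound, note that $\Delta a/\sqrt m$ and $\Delta W_\ell^\top\hat S_\ell\hat G_\ell$ have maximum norm $\lesssim_\Lambda m^{-1/2}$ and $\ell^1$ norm $\lesssim_\Lambda1$. Each matrix $U$ in (4.9) is the identity or has entries $\lesssim m^{-1/2}$. These terms therefore have the required size.

For the last term in (4.9), write
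$$\Delta S_\ell\hat G_\ell=\sigma''(z_\ell)\odot G_\ell\odot(\Delta z_\ell-\zeta_\ell)+y.$$
Taylor's formula gives
$$\|y\|_1\lesssim m^{-1/2}\|\zeta_\ell\|_1+m^{-1/2}\|\Delta z_\ell\|^2+\|\Delta z_\ell\|\,\|\Delta G_\ell\|\lesssim_\Lambda1,$$
so $\|Q_{\ell j}^\top y\|_\infty\lesssim_\Lambda m^{-1/2}$. By (4.7), the other part contributes $\sum_{j'<\ell}\Gamma_{\ell jj'}(S_{j'}\zeta_{j'}+e_{j'})$. Its entries are $\lesssim_\Lambda m^{-1/2}$ by Lemma 4.2(c) and (4.8). This proves (4.10).

Inserting (4.6) and (4.10) in (2.2) gives the first bound in (4.3). It also bounds the change of each block by $\lesssim_\Lambda V\le m^{1/4}$, which is the second.

*Remainder.* At any point of $\mathcal R$, let dots denote derivatives in the direction $h$, and let plain symbols now denote values at that point. Then
$$\ddot\varphi=\sum_\ell G_\ell^\top\big(\sigma''(z_\ell)\odot\dot z_\ell\odot\dot z_\ell+2S_\ell\dot W_\ell\dot H_{\ell-1}\big)+2m^{-1/2}\dot a^\top\dot H_L.$$
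Since $\|h\|_{\rm line}\le2\tau$, the vectors associated with $h$ as in (4.5) have Euclidean norm at most $C(\tau\|h\|_1)^{1/2}$. Schur's test gives $\|W_\ell\|\le3+\tau$ for $\ell\ge2$. Hence $\|\dot z_\ell\|,\|\dot H_\ell\|\lesssim(\tau\|h\|_1)^{1/2}$. By (4.10) and Cauchy–Schwarz, $|\ddot\varphi|\lesssim_\Lambda\tau m^{-1/2}\|h\|_1$. Integration along the segment from $\theta$ to $\theta+h$ gives (4.4). □

### 4.5. one random step

We use the scaled quantities
$$\bar J=\sqrt{m/s}\,J,\qquad \bar g=\bar J^\top r,\qquad \bar\mu=(m/s)\mu.$$
For $\lambda\in\mathbb R^M$ put $\|\lambda\|_*=\sup_{\|v\|_X\le1}|\lambda^\top Av|$, which is finite. The next lemma takes the place of a lower bound on the singular values of the Jacobian.

**Lemma 4.5.** *Let $\tau$ be as in Lemma 4.4, and let $\min\{m,s\}\ge\Lambda^C$ with $C$ large enough. Fix $\theta\in\mathcal R$. With probability at least $1-e^{-R}$ over $\mathcal F$,*
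$$\|\bar J\|\lesssim1,\qquad \|\lambda\|_*\lesssim\|\bar J^\top\lambda\|+e^{-R/32}\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^M, \tag{4.11}$$
*and, for all $\ell$, $i$ and $x'\in T$,*
$$\Big\|\sum_{p\in\mathcal F}(Y_{\ell i}(x'))_p\,\partial_p\varphi(\cdot;\theta)\Big\|_X\lesssim_\Lambda\frac sm\big(m^{-1/4}+s^{-1/2}\big). \tag{4.12}$$
*The bounds in (4.11) do not depend on $\Lambda$ or $\tau$.*

*Proof. Sampling.* For a cell $\mathcal I$, define $y_{\mathcal I}(x')\in\mathbb C^d$ as follows. Its entry at the parameter $(W_2)_{ij}$ is $B_i(x')$ if first-layer neuron $j$ lies in $\mathcal I$. All its other entries vanish.

Let $y$ be any of the vectors $y_{\mathcal I}(x')$, $Y_{\ell i}(x')$ and $\overline{\nabla\varphi(x';\theta)}$. Each product $y_p\partial_p\varphi(x;\theta)$ is $\lesssim_\Lambda1/m$. Apply Hoeffding's inequality for sampling without replacement [17, Section 6] on a net of $m^C$ pairs $(x,x')$. With probability at least $1-e^{-R}$, this gives
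$$\Big|\sum_{p\in\mathcal F}y_p\,\partial_p\varphi(x;\theta)-\frac sd\,y^\top\nabla\varphi(x;\theta)\Big|\lesssim_\Lambda\frac{\sqrt s}m \tag{4.13}$$
for all these $y$ and all $x,x'\in T$. The rest of the proof is deterministic.

By Lemma 4.2(b), (4.3) and $m\ge\Lambda^C$, we have $\|\nabla\varphi(x;\theta)\|^2\lesssim m$. Since $s\ge\Lambda^C$, (4.13) gives $\sum_{p\in\mathcal F}|\partial_p\varphi(x;\theta)|^2\lesssim s/m$. As $\|Av\|\lesssim\|v\|_X$, we get $\|\bar J\|\lesssim1$.

By Lemma 4.2(d), (4.3) and $\|Y_{\ell i}\|\lesssim\sqrt m$, we have $|Y_{\ell i}(x')^\top\nabla\varphi(x;\theta)|\lesssim_\Lambda m^{3/4}$. So (4.13) also gives (4.12).

*Reproduction.* Let $\|v\|_X\le1$ and put $v_i=B_iv/D$. Then $\|v_i\|_X\lesssim m^{-1/2}$ and $v=\sum_iB_iv_i$. Define $\Psi\in\mathbb C^d$ by giving $(W_2)_{ij}$ the entry $\mathcal M_{v_i}(\mathcal I)/m_{\mathcal I}$, where $\mathcal I$ is the cell of neuron $j$. All other entries vanish. Then $\|\Psi\|_\infty\lesssim m^{-3/2}$ and $\|\Psi\|\lesssim m^{-1/2}$.

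Let $h$ be $(d/s)\Psi$ restricted to $\mathcal F$, so that $\|h\|\lesssim\sqrt{m/s}$. We pass from $v$ to $\nabla\varphi(\cdot;\theta)^\top h$ in four steps.

1. By Lemma 4.3 and Leibniz's rule, $v$ differs from $\sum_iB_i\int\sigma(w^\top x+b)\,d\mathcal M_{v_i}$ by $\lesssim e^{-R/32}$ in $C^q(\Omega)$.

2. Replace each ridge function in these integrals by the average of the first-layer neurons in its cell. By (2.2), the result is $\nabla\varphi(\cdot;\theta^0)^\top\Psi$. By (3.2), the change has norm at most $R^{C-C_0}$ in $X$, with $C$ independent of $C_0$. We fix $C_0$ so that this is at most $1/6$.

3. By (4.3), replacing $\theta^0$ with $\theta$ changes the function by $\lesssim_\Lambda m^{-1/4}$ in $X$.

4. Put
$$Z_{\mathcal I}(x,x')=\sum_p\Big(\frac ds\mathbf 1_{p\in\mathcal F}-1\Big)(y_{\mathcal I}(x'))_p\,\partial_p\varphi(x;\theta).$$
By linearity of $\mathcal M$,
$$\nabla\varphi(x;\theta)^\top(h-\Psi)=\sum_{\mathcal I}m_{\mathcal I}^{-1}\,\mathcal M_{Z_{\mathcal I}(x,\cdot)v/D}(\mathcal I).$$
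By (4.13), $|Z_{\mathcal I}|\lesssim_\Lambda m/\sqrt s$. So this difference is $\lesssim_\Lambda s^{-1/2}$ on $T$.

The errors in steps 3 and 4 are each at most $1/6$. Thus $v=\nabla\varphi(\cdot;\theta)^\top h+v'+v''$, with $\|v'\|_X\le1/2$ and $\|v''\|_{C^q(\Omega)}\lesssim e^{-R/32}$. Apply $\lambda^\top A$ and take the supremum over $v$:
$$\|\lambda\|_*\le R^C\|\bar J^\top\lambda\|+\tfrac12\|\lambda\|_*+R^Ce^{-R/32}\|\lambda\|.$$
This proves (4.11). □

Under Assumption 4.3, put $v^0=\varphi(\cdot;\theta^0)-u_R$. Fix a power $P=R^C$, independent of $\Lambda$ and $\tau$, such that
$$P\ge\max\{5R,\ \gamma,\ C_A,\ \|v^0\|_X+1\},\qquad \|Av\|\le P\|v\|_X,$$
and such that (4.11) implies
$$\|\bar J\|\le P,\qquad \|\lambda\|_*\le P\big(\|\bar J^\top\lambda\|^2+\delta^2\|\lambda\|^2\big)^{1/2}. \tag{4.14}$$

**Lemma 4.6.** *Suppose the conclusions of Lemma 4.5 hold at $\theta\in\mathcal R$, and $\bar\mu\ge\delta^2$. Let $r(\theta)=Av+e$ with $v\in X$ real, and put $E=P\|v\|_X+\|e\|/\sqrt{\bar\mu}$. For $0<\alpha\le1$, the step (3.1) satisfies*
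$$\|h\|_1\le\alpha E\sqrt m,\qquad \|h\|_\infty\lesssim_\Lambda\alpha E\frac{\sqrt m}s,\qquad N(h)\lesssim_\Lambda\alpha E\big(m^{-1/4}+s^{-1/2}\big). \tag{4.15}$$
*Moreover, $\|r+Jh\|\le\|r\|$ and*
$$r+Jh=(1-\alpha)Av+e',\qquad \|e'\|\le\|e\|+\alpha P\sqrt{\bar\mu}\,\|v\|_X. \tag{4.16}$$

*Proof.* Let $\Sigma=\bar J\bar J^\top+\bar\mu I$. By (4.14), $\|\lambda\|_*\le P\|\Sigma^{1/2}\lambda\|$ for all $\lambda$. Duality gives $\|\Sigma^{-1/2}Av\|\le P\|v\|_X$, and so $\|\Sigma^{-1/2}r\|\le E$.

Take $\lambda=\Sigma^{-1}r$. Then $\|\bar J^\top\lambda\|\le E$, $\|\lambda\|_*\le PE$ and $h=-\alpha\sqrt{m/s}\,\bar J^\top\lambda$. The first bound in (4.15) follows from $\|h\|_1\le\sqrt s\|h\|$. For $p\in\mathcal F$,
$$h_p=-\alpha\frac ms\,\lambda^\top A\,\partial_p\varphi(\cdot;\theta).$$
The other two bounds now follow from (4.3) and (4.12).

Finally, $r+Jh=\big((1-\alpha)I+\alpha\bar\mu\Sigma^{-1}\big)r$. This matrix has norm at most one, and $\|\bar\mu\Sigma^{-1}Av\|\le\sqrt{\bar\mu}\,P\|v\|_X$. □

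### 4.6. iteration complexity

**Theorem 4.1** (Complexity of the Stochastic LM Algorithm)**.** *There is $C_*=C_*(n,L,q,C_A,\gamma,\eta_1)$ with the following property. Let Assumptions 4.1–4.3 and (4.1) hold, and let $s\le d$. Run Algorithm 1 with*
$$\alpha=\min\Big\{\frac12,\ \frac{s}{R^{C_*}\sqrt m}\Big\},\qquad \mu_{\min}=\frac sm\,\delta^2,\qquad \eta_2=\frac{s^2}{m^2}\,\delta^2,\qquad \varepsilon\ge R^{C_*}\delta.$$
*With probability at least $1-C/R$, it stops with $\|r\|\le\varepsilon$ after at most*
$$K=\Big\lfloor\Big(\frac2\alpha+\frac2{\log\gamma}\Big)\log\frac1\delta\Big\rfloor+1$$
*iterations.*

*Proof.* Set $\Lambda=P^{13}$. Choose $\tau=\Lambda^{-C}$ so small that Lemma 4.4 applies and bounds the left side of (4.4) by
$$(1-\eta_1)P^{-28}m^{-1/2}\|h\|_1. \tag{4.17}$$
The constant $C_*$ is chosen after $P$, $\Lambda$ and $\tau$. In particular, $R^{C_*}\ge P^{12}$.

*The good event.* Draw $\mathcal F_0,\dots,\mathcal F_{K-1}$ whether or not the algorithm stops. Note that $\alpha K\le CR$ and $K\le CR\sqrt m$. With probability at least $1-C/R$, all of the following hold.

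- The conclusions of Lemma 4.2 hold.
- We have $\|r(\theta^0)\|\ge1/R$. Otherwise $|\varphi(x;\theta^0)-u(x)|\le2/R$ on a set of $\nu$-measure at least $3/4$. By Lemma 4.1 and Markov's inequality, this has probability at most $C/R$.
- For each $k<K$ with $\theta^k\in\mathcal R$, the conclusions of Lemma 4.5 hold for $(\theta^k,\mathcal F_k)$. Here we use that $\mathcal F_k$ is independent of the past.
- Each line is hit at most $2Ks/m+R$ times, counted with multiplicity. The number of hits has mean at most $Ks/m$, and its exponential moment is at most that for sampling with replacement [17, Theorem 4]. So each line fails with probability at most $e^{-R}$.

*The induction hypothesis.* Let $j$ be the number of accepted steps before iteration $k$, and put $t=(1-\alpha)^j$. We claim that at the start of each iteration $k\le K$ that is reached, we have $\theta^k\in\mathcal R$, $\alpha j\le R$, and $r(\theta^k)=Av+e$ with $v\in X$ real and
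$$\|v/t-v^0\|_X\le\alpha jP^{-3},\qquad \|e\|\le(1+\alpha j)P^7\delta,\qquad \delta\le\sqrt{\bar\mu}\le P^5\delta/t. \tag{4.18}$$
We also claim that every step accepted so far had $E\le\Lambda t$, with the value of $t$ at that time. For $k=0$, take $v=v^0$ and $e=A(u_R-u)$.

Suppose the claim holds at $k$ and the algorithm does not stop. Then $\|v\|_X\le Pt$, $\|e\|\le P^8\delta$ and $\|r\|>P^{12}\delta$. Hence $t\ge P^9\delta$, which gives
$$\|e\|\le t/P,\qquad \delta\le P^{-9},\qquad \bar\mu\le1,\qquad \alpha j\le\log(1/\delta)\le R/32. \tag{4.19}$$
The damping update gives $\bar\mu\ge\delta^2\gamma^{k-2j}$. With (4.19), this forces $k<K$. It therefore remains to prove the claim at $k+1$.

*Size of the gradient.* We have $\|Av^0\|\ge1/R-P\delta\ge4/P$. By (4.18) and (4.19),
$$2t/P\le\|r\|\le2P^2t.$$
Applying (4.14) with $\lambda=r$ gives
$$\|r\|^2=r^\top Av+r^\top e\le P^2t\big(\|\bar g\|+\delta\|r\|\big)+\frac tP\|r\|\le P^2t\|\bar g\|+\tfrac34\|r\|^2.$$
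Together with $\|\bar J\|\le P$, this shows that
$$P^{-4}t\le\|\bar g\|\le P^4t. \tag{4.20}$$
In scaled form, the safeguard reads $\sqrt{\bar\mu}\,\|\bar g\|\ge\delta$.

*Case 1: the safeguard fails.* Then $\sqrt{\bar\mu}<P^4\delta/t$. Multiplying $\mu$ by $\gamma\le P$ preserves (4.18), and nothing else changes.

*Case 2: the safeguard holds.* Then $\sqrt{\bar\mu}\ge\delta/(P^4t)$, so
$$E\le P^2t+P^{12}t\le\Lambda t.$$
The values of $\alpha t$ for the accepted steps and the present one sum to at most one. Put $\bar h=\theta^k+h-\theta^0$. By (4.15) and the bound on the number of hits,
$$\|\bar h\|_1\le\Lambda\sqrt m,\qquad N(\bar h)\lesssim_\Lambda m^{-1/4}+s^{-1/2},$$
$$\|\bar h\|_{\rm line}\lesssim_\Lambda\Big(\frac{Ks}m+R\Big)\frac{\alpha\sqrt m}s\lesssim_\Lambda m^{-1/2}+R^{-C_*}.$$
For large $C_*$, the last two quantities are at most $\tau$. Thus $\theta^k+h\in\mathcal R$.

Let $v^{\rm rem}$ be the remainder in (4.4), which is real. By (4.17),
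$$\|v^{\rm rem}\|_X\le(1-\eta_1)P^{-15}\alpha t.$$
By (4.19) and (4.20), the predicted decrease satisfies
$$\mathfrak m(0)-\mathfrak m(h)=\Big(\alpha-\frac{\alpha^2}2\Big)\bar g^\top(\bar J^\top\bar J+\bar\mu I)^{-1}\bar g\ge P^{-11}\alpha t^2.$$
We have $r(\theta^k+h)=r+Jh+Av^{\rm rem}$. The actual decrease therefore falls short of the predicted one by at most
$$\|r\|\,\|Av^{\rm rem}\|+\tfrac12\|Av^{\rm rem}\|^2\le3(1-\eta_1)P^{-12}\alpha t^2.$$
Hence $\rho\ge\eta_1$, and the step is accepted.

The new quantities are $t^+=(1-\alpha)t$, $v^+=(1-\alpha)v+v^{\rm rem}$, and the vector $e'$ of (4.16). They satisfy
$$\|v^+/t^+-v/t\|_X\le\alpha P^{-3},\qquad \|e'\|\le\|e\|+\alpha P^7\delta.$$
The damping does not increase and stays at least $\mu_{\min}$. Also $\alpha(j+1)\le R$ by (4.19). This completes the induction. □

### 4.7. the lower bound

The next result allows arbitrary changes to the chosen parameters and arbitrary computation.

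**Theorem 4.2** (Lower Bound)**.** *Let $R\ge1$, $m\ge2$ and $0<\varepsilon_0<1$. With probability at least $1-C(\varepsilon_0+1/m)$, we have $\|r(\theta)\|>\varepsilon_0$ for every $\theta$ that has the initial output weights and differs from $\theta^0$ in at most $c\,\varepsilon_0\sqrt{m/\log m}$ entries.*

*Consequently, consider any method that draws $s$ parameters uniformly in each iteration and changes only parameters drawn so far. With probability at least $1-C(\varepsilon_0+m^{-1/2})$, it has $\|r(\theta^k)\|>\varepsilon_0$ for all*
$$k\le\frac{c\,\varepsilon_0\,d^{1/4}}{s\sqrt{\log d}}.$$

*Proof.* Work on the event that $\|W_\ell\|\le3$ for $\ell\ge2$. Fix $x\in\Omega$, and suppose that at most $N_1$ hidden parameters are changed. Call a neuron *touched* if its bias or one of its incoming weights is changed. On the real line, $|\sigma|,|\sigma'|,|\sigma''|\le1$.

Put $\xi_j=W_j\Delta H_{j-1}$, with the initial matrix $W_j$, so that $\xi_1=0$. A touched neuron changes its output by at most $2$. An untouched neuron $i$ changes it by at most $|(\xi_j)_i|$. Therefore
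$$\|\Delta H_j\|^2\le4N_1+9\|\Delta H_{j-1}\|^2,\qquad\text{and so}\qquad \|\xi_j\|^2\le CN_1.$$
Let $y_j=\Delta H_j-S_j\xi_j$. Its $i$-th entry is bounded by $(\xi_j)_i^2$ at an untouched neuron, and by $3+(\xi_j)_i^2$ at a touched one. Hence $\|y_j\|_1\le CN_1$. Since $\Delta H_L=\sum_jU_{Lj}y_j$,
$$|\varphi(x;\theta)-\varphi(x;\theta^0)|=\Big|\sum_jG_j^\top y_j\Big|\le CN_1\max_j\|G_j(x)\|_\infty. \tag{4.21}$$

Given the hidden layers, each entry of $G_j(x)$ is a centred Gaussian of variance at most $C/m$. Call $x$ *bad* if $\max_j\|G_j(x)\|_\infty>C\sqrt{\log m/m}$ or $|\varphi(x;\theta^0)-u(x)|\le3\varepsilon_0$. By Gaussian tails and Lemma 4.1, each $x$ is bad with probability at most $C(\varepsilon_0+1/m)$. By Markov's inequality, the bad set has $\nu$-measure at most $1/2$ with the stated probability.

If $N_1\le c\varepsilon_0\sqrt{m/\log m}$, then (4.21) gives $|\varphi(x;\theta)-u(x)|>2\varepsilon_0$ outside the bad set. Thus $\|r(\theta)\|>\varepsilon_0$.

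For the second statement, $k$ iterations draw at most $ks\le c\varepsilon_0\sqrt{m/\log m}$ parameters. They include an output weight with probability at most $ksm/d\le m^{-1/2}$. □

**Corollary 4.1** (Fourth-Root Law)**.** *Let $u$ be real analytic near $\Omega$. There is $C_u$, depending also on $u$ and $\Omega$, with the following property. Let $0<\varepsilon<1/2$, $R=\log^4(d/\varepsilon)$, $m\ge R^{C_u}$ and $R^{C_u}\le s\le d$. Use the parameters of Theorem 4.1 with $\delta=\varepsilon R^{-C_*}$. With probability at least $1-C/R$, Algorithm 1 reaches $\|r\|\le\varepsilon$ within*
$$R^{C_u}\big(1+d^{1/4}/s\big)$$
*iterations, and within $C_u\log(R/\varepsilon)$ iterations if $s\ge R^{C_u}d^{1/4}$. If $\varepsilon\le1/R$, any method as in Theorem 4.2 needs at least $cR^{-2}(1+d^{1/4}/s)$ iterations, with probability at least $1-C/R$.*

*Proof.* A large $C_u$ forces $m$, and hence $R$, to be large. We verify Assumption 4.3. Constants $C',c'$ may depend on $u$ and $\Omega$.

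By [18, Theorem 1.4.2], for each $k$ there is a smooth cutoff $\chi_k$, supported in a fixed small neighbourhood of $\Omega$ and equal to one near $\Omega$, with $|\partial^\beta\chi_k|\le(C'k)^{|\beta|}$ for $|\beta|\le k$. By analyticity and Leibniz's rule, the Fourier transform of $\chi_ku$ is bounded by
$$C'\min\{1,(C'k/\|\xi\|_\infty)^k\}.$$
Take $k=\lfloor R/(eC')\rfloor$, and let $u_R$ be the inverse Fourier integral over $\|\xi\|_\infty\le R$. Then $\|u-u_R\|_{C^q(\Omega)}\le e^{-c'R}$. Since $R\kappa\le\pi/2$, also $\|u_R\|_X\le C'R^n\le R^{n+1}$.

We have $\log(1/\delta)\le R^{1/4}+C_*\log R$, so Assumption 4.3 holds for large $R$. Apply Theorem 4.1, and Theorem 4.2 with $\varepsilon_0=1/R$. □

## 5. Applications

### 5.1. Poisson equation

A small collocation residual also controls the true error. Let $\Omega$ be a fixed cube, on which the constants may now depend, and let $q=2$. For the Dirichlet problem take
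$$\|Av\|^2=\frac1{|\Omega_{\rm int}|}\sum_{x\in\Omega_{\rm int}}(\Delta_xv(x))^2+\frac1{|\Omega_{\rm bdry}|}\sum_{x\in\Omega_{\rm bdry}}v(x)^2,$$
where $\Delta_x$ is the Laplacian. Divide $\Omega$ and each of its faces into congruent cubes of side between $R^{-7}/2$ and $R^{-7}$. Suppose that each small cube contains at least a fraction $R^{-8n}$ of the interior or boundary points, respectively. Every sufficiently fine equispaced grid has this property.

**Corollary 5.1.** *On the good event of Theorem 4.1, the final network satisfies $\max_\Omega|\varphi-u|\lesssim\varepsilon$.*

*Proof.* Put $v=\varphi-u_R$. The final parameter lies in $\mathcal R$ and $\Lambda$ is a fixed power of $R$, so (4.3) gives $\|v\|_X\lesssim1$. Also $\|Av\|\lesssim\varepsilon$. Each small cube therefore contains a point at which $|\Delta_xv|$, respectively $|v|$, is $\lesssim\varepsilon$.

Both functions are holomorphic and $\lesssim1$ within complex distance $c/R$ of $\Omega$. Their tensor Chebyshev expansions, truncated at degree $\lceil R^3\rceil$, have error $\lesssim e^{-R}$. By Markov's polynomial inequality, the gradient of such a polynomial on $\Omega$, or along a face, is at most $CR^6$ times its maximum there. Its maximum is thus at most twice its maximum over the selected points. Hence
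$$\max_\Omega|\Delta_x(\varphi-u)|+\max_{\partial\Omega}|\varphi-u|\lesssim\varepsilon,$$
and the maximum principle completes the proof. □

### 5.2. Helmholtz equation

The same argument bounds the interior and boundary residuals for $\Delta_x+k^2$, where $k$ is now a fixed wavenumber. The inverse Dirichlet Laplacian is compact on $C(\Omega)$. If $k^2$ is not a Dirichlet eigenvalue, the Fredholm alternative therefore gives Corollary 5.1 again, with constants depending on $k$. This covers $k=2\pi$ on the unit square, the example of [2].

### 5.3. regression tasks

For $Av=M^{-1/2}(v(x_i))_{i\le M}$, Assumption 4.1 holds with $q=0$ and $C_A=1$. Corollary 4.1 then applies to exact values of an analytic function at any number of points, with no separation condition.

## 6. Conclusion

For deep tanh networks and analytic targets, the critical subset size of SLM is $d^{1/4}$, up to logarithmic factors. Above this size, logarithmically many iterations reach the prescribed accuracy. Below it, the same accuracy is reached in about $d^{1/4}/s$ iterations, and no method restricted to the sampled parameters does better.

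The result is asymptotic. Its logarithmic exponents are large and depend on $n$ and $L$, so it does not cover the network sizes used in [2]. It assumes exact arithmetic, a linear operator $A$, a step length at most $1/2$ and the initialization of Assumption 4.2. It counts iterations and Jacobian columns, while each evaluation of the network still involves all $d$ parameters. Unit steps, a first layer of fixed scale and the Broyden variant of [2] are not treated here.
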